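# Learning Without Latent Weights in Wide Binary Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with binary weights is usually trained by keeping a high-precision *latent* copy of each weight. Stochastic rounding dispenses with this copy. However, it turns SGD into a Markov chain whose stationary distribution does not concentrate on minimizers as the step size decreases, and this has served as an explanation of why latent weights are needed. We prove that width supplies the missing concentration. For smooth networks of any depth, trained by clipped SGD with weight decay and stochastic rounding to one bit, the stationary distribution can be brought arbitrarily close to the Bayes risk. The corresponding time-averaged guarantee holds from every initialization. The width and time needed are polynomial in the inverse accuracy and the norm of a comparison function.

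We also show that one-bit training is compatible with strong feature learning. With one binary layer, its small-step equilibrium competes with every distribution over binary networks, up to an entropy penalty. At any depth, its trajectory follows full-precision SGD to within $\tilde O(\mathrm{width}^{-1/4})$, for any number of steps with bounded total step size.

## 1 Introduction

Binary weights make a trained network cheap to store, but they do not make it cheap to train. BinaryConnect [6] and its descendants accumulate gradients in real-valued latent weights and binarize them for each pass. The obvious alternative is to keep only the bits and round each update at random, without bias [11].

Li et al. [15] identified an obstacle to this alternative. In a nonconvex problem, decreasing the step size merely slows the resulting Markov chain. Its stationary distribution tends to a limit that still charges every state, so the algorithm never enters a greedy phase. Their analysis leaves open how good that distribution is:

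> *Can SGD drive a deep network to near-optimal risk, and keep it there, when all it remembers is one bit per trainable weight?*

We answer this question affirmatively for wide networks.

**Equilibrium at Any Depth.** We bound the risk of the stationary distribution by that of any function in a random feature space, plus terms that we can make arbitrarily small (Theorem 4.1). The bound survives the limit of vanishing step size and does not involve the input dimension. In particular, the stationary distribution is asymptotically Bayes optimal (Corollary 4.2).

**Feature Learning.** Theorem 4.1 uses a large, width-independent output multiplier, under which features adapt only weakly. Two further results have no such restriction. For one binary layer, we prove a global optimality bound for the limiting stationary distribution (Theorem 4.3). For any depth, we show that one-bit training follows full-precision training in the maximal update parametrization, or $\mu$P [24] (Theorem 5.1).

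**Key Theoretical Idea: A Moving Random Network.** Analyses of wide networks usually compare the weights with their initialization. At equilibrium this is impossible, since every bit has been overwritten many times. We use the following decomposition instead.

> *After a short burn-in, the weights equal a randomly drifting sign network, plus a discounted sum of past gradients, plus an error that vanishes in operator norm.*

The discounted sum acts as a latent weight, although it is never stored. It must chase a moving target, because the correction needed to fit the data changes as the random network drifts. We construct a target that is an eigenfunction of the drift, and this reduces the analysis to a one-step inequality.

**Our Contributions**

1. Prove a risk bound for the stationary distribution of one-bit SGD at any depth, and deduce Bayes consistency.
2. Show that the same bound is reached in polynomial time from every initialization.
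3. Prove a global optimality bound for the small-step equilibrium of one binary layer under strong feature learning.
4. Show that one-bit SGD tracks full-precision SGD uniformly in the number of steps, and has the same $\mu$P limit.

## 2 Related Works

**Comparison with Analyses of Stochastic Rounding.** The closest work is [15]. Besides the result above, it gives convex guarantees with an error floor proportional to the grid spacing and the square root of the number of parameters. Li and De Sa [16] replace the dimension by $\ell_1$ bounds on the gradient. In our setting, the spacing times the $\ell_1$ norm of the gradient grows like $\sqrt{\mathrm{width}}$, and the objective is nonconvex. Nonconvex analyses such as [19] concern approximate stationarity. Recent works derive scaling laws for SGD with stochastic rounding [23], and conditions under which a stochastically rounded network evaluation is exact in expectation [26]. We know of no earlier near-optimal risk guarantee for a deep network whose trainable state has a fixed number of bits per weight. Our results are consistent with [15], whose negative result holds the model fixed.

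**Methods with a High-Precision State.** Bop [12] removes the latent weights but keeps a real-valued gradient average for each weight. Convergence results for straight-through training with quantized weights, such as [27], retain the latent weights. We keep neither.

**Binary Synapses.** Slow stochastic learning with binary synapses goes back at least to Amit and Fusi [2]. Senn and Fusi [21] proved convergence for a large single-layer perceptron on separable patterns.

**Technical Assumptions.** Our activations are smooth. The input embedding and the readout are random and frozen, so every trainable parameter is a bit. Activations and gradients are computed in real arithmetic and discarded after each step.

**Other Related Works.** That random quantization is small in operator norm compared with a low-rank signal is the idea of Achlioptas and McSherry [1]. Operator norms as a measure of feature learning appear in [25]. Linearization by a large output multiplier is from [5], and regret bounds against a fixed reference near initialization are from [3, 13]. Theorem 4.3 combines an inequality of Donsker and Varadhan [8] with the convexity argument used for mean field Langevin dynamics [4, 17, 18].

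## 3 One-Bit SGD

**Notation.** For $a,b\in\mathbb R^n$, write
$$\langle a,b\rangle=\tfrac1n a^\top b,\qquad \|a\|_q=\big(\tfrac1n\textstyle\sum_i|a_i|^q\big)^{1/q},\qquad \|a\|=\|a\|_2,\qquad a\otimes b=\tfrac1n ab^\top .$$
Matrices carry the usual operator, Frobenius and nuclear norms $\|\cdot\|_{op},\|\cdot\|_F,\|\cdot\|_*$. All three equal $\|a\|\|b\|$ on $a\otimes b$. For tuples of matrices, the operator norm is the maximum over layers, and the Frobenius inner product is summed over layers. Throughout, $n\ge2$, $Z\sim\mathcal N(0,1)$, and
$$\varepsilon_n=n^{-1/4}\sqrt{\log n}.$$

### 3.1 Motivating Example: A Rank-One Update

This subsection is only for intuition. Let $W$ have entries $\pm n^{-1/2}$. A typical $\mu$P update is $a\otimes b$, where $a,b$ have coordinates of order 1. Its entries have order $1/n$, so rounding to the nearest sign discards it.

Stochastic rounding implements the update by flipping about $n^{3/2}$ bits. The resulting error has independent entries of variance about $n^{-3/2}$. Its Frobenius norm is therefore about $n^{1/4}$, which is why Euclidean analyses deteriorate with width. Its operator norm is only about $n^{-1/4}$, and this is the norm that controls the forward and backward passes.

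After about $\sqrt n$ such steps, the accumulated error is as large as $W$ itself. Thus this calculation explains Section 5, while Section 4 needs the moving random network.

### 3.2 Setup

On input $\xi\in\mathbb R^d$, the network computes
$$x^0=\phi(U\xi),\qquad h^l=W^lx^{l-1},\quad x^l=\phi(h^l)\quad(1\le l\le L),\qquad F=\langle v,x^L\rangle,\qquad f=\gamma F .$$
The trainable weights are $W^l=S^l/\sqrt n$ with $S^l\in\{\pm1\}^{n\times n}$. For fixed $\gamma>0$, this is the $\mu$P scaling. The risk is $\mathcal R(f)=\mathbb E_P\mathcal L(f(\xi),y)$, where $P$ may be a population or an empirical distribution.

**Assumption 3.1.**

1. $\phi$ is smooth, each derivative of order at least 1 is bounded, and $\mathbb E\phi'(\sigma Z)>0$ for all $\sigma>0$. We put $\kappa=\max(1,\sup|\phi'|)$.
2. $\mathcal L(\cdot,y)$ is nonnegative and convex. Its derivative $\mathcal L'$ is 1-Lipschitz and bounded by 1.
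3. Inputs have Euclidean norm 1, and $\mathcal R(0)<\infty$.
4. $U$ has iid standard Gaussian entries. Independently, $v$ has iid entries that are standard Gaussians or uniform signs.

This covers tanh, softplus and GELU, with the logistic or Huber loss.

Let $[\cdot]$ clip each coordinate to $[-K,K]$, where $K\ge1$. The clipped backward pass is
$$dx^L=v,\qquad dh^l=[dx^l]\odot\phi'(h^l),\qquad dx^{l-1}=W^{l\top}dh^l,\qquad G_K^l(W;\xi)=dh^l\otimes[x^{l-1}].$$
In particular, $G_\infty=\nabla_WF$. Let $g_t(W)$ be the average of $\mathcal L'(f(\xi),y)\,G_K(W;\xi)$ over the $t$th minibatch. Unless stated otherwise, minibatches have any fixed size and consist of fresh samples from $P$.

**Definition 3.2.** *One-bit SGD* with step size $\eta$ and weight decay $\lambda$ is
$$W_{t+1}=\mathrm{Round}\Big((1-\eta\lambda)W_t-\frac\eta\gamma\, g_t(W_t)\Big).$$
Here Round replaces each entry, independently, by the $\pm n^{-1/2}$-valued random variable with that mean. We require
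$$\rho:=\eta\lambda\le1,\qquad p:=\frac{\kappa K^2}{\gamma\lambda\sqrt n}\le1 .$$

The entries of $g_t$ are at most $\kappa K^2/n$ in absolute value, so these conditions keep the argument of Round in range. The $\ell_2$ penalty is constant on sign matrices, so weight decay does not alter the objective on the state space.

If $p<1$, every transition has positive probability. Given $U$ and $v$, the chain then has a unique stationary distribution $\pi_\eta$. As $\eta\to0$, it converges to a distribution $\pi_0$ of full support (Appendix A.1). This is the kind of limit studied in [15].

## 4 The Equilibrium of One-Bit SGD

### 4.1 Networks of Arbitrary Depth

For $\psi\in L^2(\mathcal N(0,I_d))$, define
$$f_\psi(\xi)=\mathbb E_{u\sim\mathcal N(0,I_d)}\,\psi(u)\phi(u^\top\xi).$$

**Theorem 4.1 (Equilibrium Risk).** Let $0<\lambda\le\frac12$, $0<\eta\le1$, $K=1/\lambda$ and $\gamma\ge\kappa\lambda^{-11}$. Start one-bit SGD from any sign matrices, possibly depending on $U$ and $v$. Let $t_0\ge1+\log n/(\eta\lambda)$ and $T\ge1/(\eta\lambda^7)$. Then for every $\psi$,
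$$\frac1T\sum_{t=t_0}^{t_0+T-1}\mathbb E\,\mathcal R(f_t)\le\mathcal R(f_\psi)+C\Big(\lambda\big(1+\|\psi\|_{L^2}^2\big)+\eta+\gamma\varepsilon_n\Big),$$
where $C$ depends only on $\phi$ and $L$. The same bound holds for $\mathbb E_{U,v}\mathbb E_{\pi_\eta}\mathcal R(f)$, including at $\eta=0$.

To come within $\epsilon$ of $\mathcal R(f_\psi)$, take $\eta=\lambda$ of order $\epsilon/(1+\|\psi\|_{L^2}^2)$ and $\gamma=\kappa\lambda^{-11}$. A width and a number of steps polynomial in $1/\lambda$ then suffice. We have not optimized the exponents.

Let $\mathcal R^*$ be the infimum of $\mathcal R$ over all measurable functions.

**Corollary 4.2 (Bayes Consistency).** Suppose $\phi$ is not affine and the last coordinate of $\xi$ is a nonzero constant, which serves as a bias. For every $\epsilon>0$ there are $\lambda,\gamma,K,n_0$ such that
$$\mathbb E_{U,v}\mathbb E_{\pi_\eta}\mathcal R(f)\le\mathcal R^*+\epsilon\qquad\text{for all }n\ge n_0\text{ and }0\le\eta\le\lambda .$$

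By Markov's inequality, a network drawn from the stationary distribution has excess risk at most $\sqrt\epsilon$ with probability at least $1-\sqrt\epsilon$. When $P$ is empirical, it is thus a near-global minimizer of the training loss.

### 4.2 One Binary Layer with Strong Feature Learning

For $L=1$, we need no relation between $\gamma$ and $\lambda$.

**Theorem 4.3 (Global Optimality).** Let $L=1$, $|\phi|\le1$, $v\in\{\pm1\}^n$ and $K=1$, so that clipping is inactive. Fix any $U$ and any $\gamma,\lambda>0$, and let $n$ be large enough that $p\le\frac12$. For every distribution $\nu$ on sign matrices,
$$\mathbb E_{\pi_0}\mathcal R(f)\le\mathbb E_\nu\mathcal R(f)+\gamma^2\lambda\,\frac{\mathrm{KL}(\nu\,\|\,\mathrm{Unif})}{n}+\frac C{\sqrt n},$$
where $C$ depends only on $\phi,\gamma,\lambda$.

For example, let $\nu$ have independent entries with means $c_{ij}/\sqrt n$. Then the preactivation of neuron $i$ has mean $\langle c_i,x^0(\xi)\rangle$, and $\mathrm{KL}/n\le\frac1n\sum_i\|c_i\|^2$. So the comparison network may move every neuron by order 1, each in its own direction, at a cost of order $\lambda$. Our constant $C$ is exponential in $1/(\gamma\lambda)$.

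## 5 The Trajectory of One-Bit SGD

We now take $\gamma=1$ and the least weight decay allowed by Definition 3.2, namely $\lambda=\kappa K^2/\sqrt n$. We compare one-bit SGD with
$$\hat W_{t+1}=\hat W_t-\eta\, g_t(\hat W_t),\qquad \hat W_0=W_0,$$
which has neither rounding nor weight decay. Both runs use the same, arbitrary, fixed sequence of minibatches.

**Theorem 5.1 (Tracking).** Suppose $\|v\|$, $\sup_\xi\|x^0(\xi)\|$ and $\|W_0\|_{op}$ are at most $M$. Let $\eta\le1$, $\eta T\le\tau$ and $n\ge\kappa^2K^4$. With probability at least $1-1/n$, for all $t\le T$, $l\le L$ and $\xi$,
$$\|W_t-\hat W_t\|_{op}+\|x_t^l(\xi)-\hat x_t^l(\xi)\|+|f_t(\xi)-\hat f_t(\xi)|\le C\varepsilon_n,$$
where $C$ depends only on $\phi,L,M,K,\tau$.

For random initialization and $n\ge d$, the hypothesis holds with high probability for a constant $M$. The number of steps may far exceed $n$, so the accumulated update may have full rank.

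For a fixed number of steps, the effects of clipping and of the sign initialization also disappear.

**Corollary 5.2 (The $\mu$P Limit).** Let $v$ be Gaussian, $W_0$ uniform, and $K=\log n$. Suppose $\mathcal L'(\cdot,y)$ is smooth with bounded derivatives. Fix $d,\eta,t,\xi$ and the minibatches. As $n\to\infty$, $f_t(\xi)$ converges in probability to the infinite-width limit of ordinary SGD on real matrices $W^l$ initialized with iid $\mathcal N(0,1/n)$ entries.

No way of choosing the bits can represent a $\mu$P update more accurately in operator norm, apart from the logarithm.

**Proposition 5.3.** For all sign matrices $S,S'$ and sign vectors $a,b$,
$$\big\|(S'-S)/\sqrt n-a\otimes b\big\|_{op}\ge n^{-1/4}-n^{-1/2}.$$

## 6 Conclusion

Wide networks can be trained without latent weights. One-bit SGD follows full-precision feature learning over bounded horizons, and with suitable width-independent hyperparameters its equilibrium is nearly Bayes optimal.

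We have not determined the equilibrium when several binary layers learn features strongly. Nor do our results cover ReLU, quantized activations, or rounding without weight decay. The widths in our bounds are far above practical ones, and finding the true exponents remains open.

## A Proofs of Main Results

We first rewrite rounding as a refresh rule (A.1) and couple it to a random network (A.2). We then linearize around that network (A.3) and construct the moving target (A.4). These steps combine to give Theorem 4.1 (A.5). The remaining results are proved in A.6 and A.7.

In A.1–A.5, $C$ depends only on $\phi$, $L$ and, where one appears, the moment order $q$.

### A.1 Rounding as Refreshing

Put
$$z_t=-\frac{\sqrt n}{\gamma\lambda}\,g_t(W_t).$$
Its entries lie in $[-p,p]$. One-bit SGD can be realized as follows. At each step, each entry $e$ is independently *refreshed* with probability $\rho$, and otherwise keeps its value. A refreshed entry becomes $\operatorname{sign}(\omega_{t,e}+z_{t,e})$, where the $\omega_{t,e}$ are independent and uniform on $[-1,1]$. The new sign has mean $(1-\rho)S_{t,e}+\rho z_{t,e}$, as Definition 3.2 requires.

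Let $P_\eta$ be the transition matrix. As $\eta\to0$, $(P_\eta-I)/\rho$ converges to the generator $Q$ that flips entry $e$ at rate
$$\tfrac12\big(1-S_e\,\mathbb E[z_e\mid S]\big).\tag{1}$$
If $p<1$, then $Q$ is irreducible. Every limit point $\pi$ of $\pi_\eta$ solves $\pi Q=0$. Hence $\pi_\eta$ converges to the unique stationary law $\pi_0$ of $Q$, which has full support.

**Lemma A.1.** Let $N_0,\dots,N_{T-1}$ be random $n\times n$ matrices. Suppose that, given the past, the entries of $N_t$ are independent, centered, and bounded by $4/\sqrt n$. For each row and each column, sum the conditional variances over its entries and over $t$. Let $V$ be the largest of these $2n$ sums. Then for $\sigma,w>0$,
$$\Pr\Big(\max_{t<T}\Big\|\sum_{s\le t}N_s\Big\|_{op}>\sigma\sqrt{2w}+\frac{3w}{\sqrt n},\ \ V\le\sigma^2\Big)\le2ne^{-w}.$$

*Proof.* We use the matrix Freedman inequality [22]. Consider an $n\times n$ matrix martingale started at zero whose increments have norm at most $R$. The probability that its norm reaches $x$ while both predictable quadratic variations have norm at most $\sigma^2$ is at most $2n\exp\big(-\frac{x^2/2}{\sigma^2+Rx/3}\big)$.

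Reveal the entries one at a time, so that $R=4/\sqrt n$. The two quadratic variations are diagonal, and their diagonal entries are partial sums of the row and column sums above. ∎

When we apply this lemma, the past includes the current minibatch.

### A.2 Coupling with a Moving Random Network

Let $\bar S_0$ be uniform and independent of everything else. Refresh $\bar S$ at the same times as $S$, but with the value $\operatorname{sign}(\omega_{t,e})$. Then $\bar W_t=\bar S_t/\sqrt n$ is uniform at every time, and the whole process is independent of $U$, $v$ and the data. Define
$$\Delta_0=0,\qquad\Delta_{t+1}=(1-\rho)\Delta_t+\rho z_t/\sqrt n,\qquad E_t=W_t-\bar W_t-\Delta_t .$$
The entries of $\Delta_t$ are at most $p/\sqrt n$ in absolute value, so
$$\|\Delta_t^l\|_{op}\le\|\Delta_t^l\|_F\le r:=p\sqrt n=\frac{\kappa K^2}{\gamma\lambda}.\tag{2}$$

**Lemma A.2.** If $r\le1$ and $t\ge1+\log n/\rho$, then $(\mathbb E\|E_t\|_{op}^q)^{1/q}\le C\varepsilon_n$ for every $q\ge1$.

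*Proof.* Fix a layer and let $D_s=S_s-\bar S_s$. The conditional mean of $D_{s+1}$ is $(1-\rho)D_s+\rho z_s$. Let $\sqrt nN_s$ be its deviation from this mean. Then
$$E_t=(1-\rho)^tE_0+\sum_{s<t}(1-\rho)^{t-1-s}N_s .$$
Since $(1-\rho)^{t-1}\le1/n$ and $\|E_0\|_{op}\le2\sqrt n$, the first term has norm at most $2/\sqrt n$.

Let $I_{s,e}$ indicate that entry $e$ has not been refreshed before time $s$, or that $|\omega|\le p$ at its latest refresh. If $I_{s,e}=0$, then $D_{s,e}=0$. Bounding the conditional variance of $D_{s+1,e}$ by the second moment of $D_{s+1,e}-D_{s,e}$ gives
$$\operatorname{Var}(N_{s,e}\mid\text{past})\le16\rho(p+I_{s,e})/n .$$
For fixed $s$, the $I_{s,e}$ are independent, with means at most $p+(1-\rho)^s$. Their sum $X_s$ along a given row or column therefore satisfies
$$\mathbb Ee^{X_s}\le\exp\big(2n(p+(1-\rho)^s)\big).$$

Put $a_s=\rho(1-\rho)^{2(t-1-s)}$. Then $\sum_sa_s\le1$ and $\sum_sa_s(1-\rho)^s\le(1-\rho)^{t-1}\le1/n$. By Hölder's inequality,
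$$\mathbb E\exp\Big(\sum_sa_sX_s\Big)\le\prod_s\big(\mathbb Ee^{X_s}\big)^{a_s}\le e^{2np+2}.$$
Thus, except with probability $2ne^{-w}$, the weighted matrices $(1-\rho)^{t-1-s}N_s$ have
$$V\le16\big(3p+(2+w)/n\big).$$
Take $w=(q+1)\log n$ and recall that $p\le n^{-1/2}$. Lemma A.1 gives $\|E_t\|_{op}\le C\varepsilon_n$ except with probability $4n^{-q}$. On the exceptional event, use $\|E_t\|_{op}\le3\sqrt n$. ∎

### A.3 Perturbations in Operator Norm

The next lemma is deterministic. Fix an input and arbitrary real weights $W,\bar W$. Bars denote the *unclipped* passes at $\bar W$. Put
$$\delta=\|W-\bar W\|_{op},\qquad\Lambda=1+\delta+\|\bar W\|_{op}+\max_{0\le l\le L}\|\bar x^l\|_4+\max_{1\le l\le L}\|d\bar x^l\|_4,\qquad J=G_\infty(\bar W;\xi).$$

**Lemma A.3.** For every $K\in[1,\infty]$ and every layer $l$:

1. $\|h^l-\bar h^l\|+\|x^l-\bar x^l\|\le C\Lambda^C\delta$.
2. $\|G_K^l(W;\xi)-J^l\|_*\le C\Lambda^C(\sqrt\delta+1/K)$.
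3. $|F(W)-F(\bar W)-\langle J,W-\bar W\rangle_F|\le C\Lambda^C\delta^{3/2}$.

*Proof.* Part 1 follows by induction from
$$\|h^l-\bar h^l\|\le\Lambda\|x^{l-1}-\bar x^{l-1}\|+\Lambda\delta .$$

For part 2, suppress the layer index and write
$$dh-d\bar h=([dx]-[d\bar x])\odot\phi'(h)+([d\bar x]-d\bar x)\odot\phi'(h)+d\bar x\odot(\phi'(h)-\phi'(\bar h)).$$
Clipping is 1-Lipschitz, and $|a-[a]|\le a^2/K$. Since $\phi'$ is bounded and Lipschitz, $\|\phi'(h)-\phi'(\bar h)\|_4\le C\|h-\bar h\|^{1/2}$. Hence
$$\|dh^l-d\bar h^l\|\le\kappa\|dx^l-d\bar x^l\|+C\Lambda^C(1/K+\sqrt\delta).$$
We also have
$$\|dx^{l-1}-d\bar x^{l-1}\|\le\Lambda\|dh^l-d\bar h^l\|+\kappa\Lambda\delta,\qquad\|[x^l]-\bar x^l\|\le\|x^l-\bar x^l\|+\Lambda^2/K .$$
Induct downward from $dx^L=d\bar x^L$, using $\delta\le\sqrt{\Lambda\delta}$. Then apply $a\otimes b-a'\otimes b'=(a-a')\otimes b+a'\otimes(b-b')$.

For part 3, integrate part 2 with $K=\infty$ along the segment from $\bar W$ to $W$, and use the duality of the nuclear and operator norms. ∎

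### A.4 The Moving Target

Now let $\bar W$ be uniform and independent of $U,v$. Define
$$\sigma_0^2=\mathbb E\phi(Z)^2,\qquad\sigma_l^2=\mathbb E\phi(\sigma_{l-1}Z)^2,\qquad\alpha_l=\mathbb E\phi'(\sigma_{l-1}Z),\qquad\alpha=\prod_{l=1}^L\alpha_l .$$
All are positive by Assumption 3.1. Let
$$b=\bar W^{2\top}\cdots\bar W^{L\top}v,$$
with $b=v$ if $L=1$. This is the backward pass with the nonlinearities omitted, so it does not depend on the input. We write $X\approx Y$ if $X-Y$ has $L^q$ norm at most $C/\sqrt n$ for every $q$, uniformly in $\xi$.

**Lemma A.4.** Uniformly in $n$ and $\xi$, the variables $\|\bar W\|_{op}$, $\|\bar x^l\|_4$ and $\|d\bar x^l\|_4$ have bounded moments of every order. Moreover,
$$F(\bar W)\approx0,\qquad\langle b,d\bar h^1\rangle\approx\alpha .$$

*Proof.* The bound on $\|\bar W\|_{op}$ is standard, as are the Khintchine and Hanson–Wright inequalities used below [10].

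The coordinates of $x^0$ have bounded moments. Given $\bar x^{l-1}$, Khintchine's inequality bounds the $L^q$ norm of each $\bar h_i^l$ by $C\|\bar x^{l-1}\|$. Induction gives the forward moments. Next, $d\bar x^l=Bv$ for a matrix $B$ independent of $v$, with $\|B\|_{op}\le(\kappa\|\bar W\|_{op})^{L-l}$. Khintchine's inequality in $v$ gives the backward moments, and also $F(\bar W)\approx0$.

We claim that, for $\Psi\in\{\phi^2,\phi'\}$,
$$\frac1n\sum_i\Psi(\bar h_i^l)\approx\mathbb E\big[\Psi(\bar h_1^l)\mid\bar x^{l-1}\big]\approx\mathbb E_Z\Psi(\|\bar x^{l-1}\|Z)\approx\mathbb E\Psi(\sigma_{l-1}Z).\tag{3}$$
The first step holds because the coordinates are conditionally iid. The second is Lindeberg replacement of signs by Gaussians. Since $|\Psi'''(z)|\le C(1+|z|)$, its error is at most $Cn^{-1/2}\|\bar x^{l-1}\|_3^3(1+\|\bar x^{l-1}\|)$. The third uses $\|\bar x^{l-1}\|\approx\sigma_{l-1}$. This holds for $l=1$ by independence of the coordinates, and then inductively by (3) with $\Psi=\phi^2$.

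Let $\Phi_l=\operatorname{diag}\phi'(\bar h^l)$, $M_1=\Phi_1$ and $M_l=\bar W^lM_{l-1}\bar W^{l\top}\Phi_l$. Then $\langle b,d\bar h^1\rangle=\langle v,M_Lv\rangle$.

For a fixed matrix $M$ and a vector $s$ of iid signs or standard Gaussians, Hanson–Wright bounds the $L^q$ norm of $\langle s,Ms\rangle-\frac1n\operatorname{tr}M$ by $C\|M\|_{op}/\sqrt n$. Hence $\langle v,M_Lv\rangle\approx\frac1n\operatorname{tr}M_L$. The rows $s_i$ of $\bar S^l$ are independent of $M_{l-1}$, so the same bound and (3) give
$$\frac1n\operatorname{tr}M_l=\frac1n\sum_i\phi'(\bar h_i^l)\langle s_i,M_{l-1}s_i\rangle\approx\alpha_l\cdot\frac1n\operatorname{tr}M_{l-1}.$$
Finally, $\frac1n\operatorname{tr}M_1\approx\alpha_1$ by (3). ∎

Fix $\psi$ and put $A=\|\psi\|_{L^2}$. Let $c_j=\psi(u_j)$, where $u_j$ is the $j$th row of $U$. Let $b_t$ and $J_t(\xi)$ denote $b$ and $J$ at $\bar W_t$. The *moving target* is the tuple of matrices
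$$\theta_t^*=\big(\alpha^{-1}\,b_t\otimes c,\ 0,\dots,0\big).$$

**Lemma A.5.** For every $t$ and $\xi$:

1. $\mathbb E\|\theta_t^*\|_F^2=A^2/\alpha^2$.
2. Given the past and the $t$th minibatch, $\theta_{t+1}^*$ has mean $(1-\rho)^{L-1}\theta_t^*$.
3. $\mathbb E|\langle J_t(\xi),\theta_t^*\rangle_F-f_\psi(\xi)|\le CAn^{-1/3}$.

*Proof.* Part 1 holds because $\mathbb E\|b_t\|^2=1$ and $b_t$ is independent of $c$.

For part 2, the layers are refreshed independently, and $\bar W_{t+1}^l$ has conditional mean $(1-\rho)\bar W_t^l$. The vector $b_{t+1}$ is linear in each of $L-1$ layers.

For part 3, note that
$$\langle J_t,\theta_t^*\rangle_F=\alpha^{-1}\langle b_t,d\bar h^1\rangle\langle c,x^0\rangle .$$
By Lemma A.4 and Hölder's inequality, this is within $CA/\sqrt n$ of $\langle c,x^0\rangle$ in $L^1$. The latter is an average of iid variables with mean $f_\psi(\xi)$ and $L^{3/2}$ norm at most $A\|\phi(Z)\|_{L^6}$. Now use the inequality $\mathbb E|\sum_jX_j|^{3/2}\le2\sum_j\mathbb E|X_j|^{3/2}$ for independent centered variables [7]. ∎

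### A.5 Putting Everything Together

**Proof of Theorem 4.1.** Our parameters give
$$r\le\lambda^8,\qquad\gamma r=\kappa\lambda^{-3},\qquad\gamma r^{3/2}\le\kappa\lambda,\qquad\rho\le\tfrac12 .$$
Write $g_t=g_t(W_t)$, $\theta_t=\gamma\Delta_t$ and $Y_t=\theta_t-\theta_t^*$. Then $\theta_{t+1}=(1-\rho)\theta_t-\eta g_t$. Put
$$B=\lambda(1+A^2)+\eta+\gamma\varepsilon_n .$$

*Error terms.* Fix $t\ge t_0$. By (2) and Lemma A.2, $\delta=\|W_t-\bar W_t\|_{op}$ has every $L^q$ norm at most $C(r+\varepsilon_n)$. By Lemma A.4, $\Lambda$ has bounded moments, uniformly in $\xi$. With $\chi=\mathcal L'(f_t(\xi),y)$, define
$$\zeta_t=\mathbb E_P\big[\chi\,(G_K(W_t;\xi)-J_t(\xi))\big],$$
$$\mathrm{err}_t=\mathbb E_P\big|f_t-\langle J_t,\theta_t\rangle_F\big|+\mathbb E_P\big|f_\psi-\langle J_t,\theta_t^*\rangle_F\big| .$$
Lemma A.3(2), together with Jensen's and Hölder's inequalities, gives
$$\mathbb E\|g_t\|_F^2\le C,\qquad\mathbb E\|\zeta_t\|_F^2\le C(r+\varepsilon_n+\lambda^2)\le C\lambda B .\tag{4}$$
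Lemma A.3(3) gives
$$|f_t-\langle J_t,\theta_t\rangle_F|\le\gamma|F(\bar W_t)|+C\gamma\Lambda^C\big(\|E_t\|_{op}+\delta^{3/2}\big).$$
By Lemmas A.2, A.4 and A.5(3), it follows that
$$\mathbb E\,\mathrm{err}_t\le C\big(\gamma\varepsilon_n+\gamma r^{3/2}+A\varepsilon_n\big)\le CB .\tag{5}$$
Here we used $A\varepsilon_n\le\lambda A^2+\varepsilon_n^2/\lambda$ and $1/\lambda\le\gamma$.

*Convexity.* Given the past, $g_t$ has mean $\mathbb E_P[\chi J_t]+\zeta_t$. Since $|\chi|\le1$ and the loss is convex,
$$\langle Y_t,\mathbb E_P[\chi J_t]\rangle_F\ge\mathbb E_P[\chi(f_t-f_\psi)]-\mathrm{err}_t\ge\mathcal R(f_t)-\mathcal R(f_\psi)-\mathrm{err}_t .\tag{6}$$

*One step.* Let $a=(1-\rho)^{L-1}$. The past and the $t$th minibatch determine $\theta_{t+1}$. By Lemma A.5(1) and (2),
$$\mathbb E\|Y_{t+1}\|_F^2=\mathbb E\big\|(1-\rho)Y_t-\eta g_t+(1-\rho-a)\theta_t^*\big\|_F^2+(1-a^2)A^2/\alpha^2 .$$
We have $|1-\rho-a|\le L\rho$ and $1-a^2\le2L\rho$. Expand the square and use
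$$2L\rho\|Y_t\|_F\|\theta_t^*\|_F\le\tfrac\rho2\|Y_t\|_F^2+2L^2\rho\|\theta_t^*\|_F^2,$$
$$2\eta\|Y_t\|_F\|\zeta_t\|_F\le\tfrac\rho2\|Y_t\|_F^2+\tfrac{2\eta}\lambda\|\zeta_t\|_F^2 .$$
The total coefficient of $\|Y_t\|_F^2$ is at most $(1-\rho)^2+\rho\le1$. Thus (4)–(6) yield
$$\mathbb E\|Y_{t+1}\|_F^2\le\mathbb E\|Y_t\|_F^2-2\eta(1-\rho)\big(\mathbb E\mathcal R(f_t)-\mathcal R(f_\psi)\big)+C\eta B .$$

*Summation.* By (2), $\mathbb E\|Y_{t_0}\|_F^2\le C(\lambda^{-6}+A^2)$. Sum over $T$ steps and divide by $2\eta(1-\rho)T\ge\eta T\ge\lambda^{-7}$. This proves the time-averaged bound.

If $W_0\sim\pi_\eta$ given $U,v$, then every $W_t$ has that law, which proves the stationary bound. Dominated convergence gives the case $\eta=0$. ∎

**Proof of Corollary 4.2.** We show that $\inf_\psi\mathcal R(f_\psi)=\mathcal R^*$.

Suppose a bounded measurable function $k$ satisfies $\mathbb E_P[kf_\psi]=0$ for all $\psi$. Then $u\mapsto\mathbb E_P[k(\xi)\phi(u^\top\xi)]$ vanishes almost everywhere, and by continuity everywhere. Since $\phi'$ is bounded and $\phi$ is not affine, $\phi$ is not a polynomial. The functions $\phi(w^\top x+w_0)$ therefore span a dense subspace of the continuous functions on any compact set [14]. Hence $k=0$ almost surely, and the $f_\psi$ are dense in $L^1(P)$.

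The risk is 1-Lipschitz on $L^1(P)$. Moreover, bounded functions approach $\mathcal R^*$. Indeed, by convexity the loss of a truncation of $f$ is at most $\mathcal L(f,y)+\mathcal L(0,y)$, so dominated convergence applies.

Now choose $\psi$, then $\lambda$, then $\gamma=\kappa\lambda^{-11}$, and finally $n_0$ in Theorem 4.1. ∎

### A.6 Approximate Reversibility Implies Global Optimality

We prove Theorem 4.3. Here constants may depend on $\phi,\gamma,\lambda$. View $\mathcal R$ as a function of $S\in[-1,1]^{n\times n}$, and put
$$\beta=\frac n{\gamma^2\lambda},\qquad\Gamma(S)\propto e^{-\beta\mathcal R(S)}\quad\text{on sign matrices}.$$
We will show that, under $\pi_0$, a typical row has nearly the conditional law that $\Gamma$ prescribes.

*Comparing the rates.* For $e=(i,j)$,
$$\mathbb E[z_e\mid S]=-\beta\,\partial_e\mathcal R=-\frac{v_i}{\gamma\lambda\sqrt n}\,\mathbb E_P\big[\mathcal L'(f,y)\,\phi'(h_i^1)\,x_j^0\big].$$
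This is at most $p$ in absolute value, and varies by $O(1/n)$ as $S_e$ ranges over $[-1,1]$. Under $\Gamma$, the mean of $S_e$ given the other entries is
$$m_e=-\tanh\Big(\frac\beta2\int_{-1}^1\partial_e\mathcal R\,dS_e\Big).$$
Since $|\tanh x-x|\le|x|^3$, we get $|m_e-\mathbb E[z_e\mid S]|\le C/n$.

By (1), we may therefore write $Q=Q_\Gamma+Q'$. The generator $Q_\Gamma$ has flip rates $(1-S_em_e)/2\ge\frac14$ and is reversible for $\Gamma$. The remainder $Q'$ has signed flip rates of size at most $C/n$.

*A Dirichlet form bound.* Let $H=(d\pi_0/d\Gamma)^{1/2}$. Let $\nabla_eH$ be the change in $H$ when $e$ is flipped, and put
$$\mathcal I=\sum_e\mathbb E_\Gamma(\nabla_eH)^2 .$$
The inequality $x-1\ge\log x$ gives $QH/H\ge Q\log H$. By stationarity of $\pi_0$,
$$0\le\mathbb E_{\pi_0}\frac{QH}H=\mathbb E_\Gamma[HQ_\Gamma H]+\mathbb E_\Gamma[HQ'H]\le-\frac{\mathcal I}8+\frac Cn\sum_e\mathbb E_\Gamma\big[H|\nabla_eH|\big].$$
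There are $n^2$ entries and $\mathbb E_\Gamma H^2=1$, so the last term is at most $C\sqrt{\mathcal I}$. Hence $\mathcal I\le C$.

*Rows are nearly in equilibrium.* Let $\mathbb E_i$ be expectation under $\Gamma$ given all rows except the $i$th row $s_i$. Changing one row changes $\beta\mathcal R$ by at most $2/(\gamma\lambda)$. So the conditional law of $s_i$ has density bounded above and below relative to the uniform law.

The Poincaré inequality on the cube, $\operatorname{Var}H\le\frac14\sum_e\mathbb E(\nabla_eH)^2$ [20], thus transfers to this law at the cost of a constant. Writing $d_i^2=\mathbb E_\Gamma(H-\mathbb E_iH)^2$, we obtain $\sum_id_i^2\le C\mathcal I\le C$, and so $\frac1n\sum_id_i\le C/\sqrt n$. For any function $V$ of $S$ with $|V|\le1$,
$$|\mathbb E_{\pi_0}V-\mathbb E_{\pi_0}\mathbb E_iV|\le\mathbb E_\Gamma|H^2-\mathbb E_iH^2|\le2\,\mathbb E_\Gamma|H^2-(\mathbb E_iH)^2|\le4d_i .\tag{7}$$

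*Convexity.* Let $f_{-i}$ be the output with neuron $i$ removed, and define
$$V_i(s)=v_i\,\mathbb E_P\big[\mathcal L'(f_{-i},y)\,\phi(s^\top x^0/\sqrt n)\big].$$
Then $|V_i|\le1$ and $\mathcal R(f)=\mathcal R(f_{-i})+\frac\gamma nV_i(s_i)+O(n^{-2})$.

Among laws of $s_i$, the conditional law under $\Gamma$ minimizes $\beta\,\mathbb E\mathcal R+\mathrm{KL}(\cdot\,\|\,\mathrm{Unif})$. Compare it with the $i$th row marginal $\nu_i$ of $\nu$, and drop its own nonnegative KL term:
$$\frac\gamma n\mathbb E_iV_i(s_i)\le\frac\gamma n\mathbb E_{s\sim\nu_i}V_i(s)+\frac1\beta\mathrm{KL}(\nu_i\,\|\,\mathrm{Unif})+\frac C{n^2}.$$
Sum over $i$, average over $\pi_0$, and apply (7). Replacing each $\mathcal L'(f_{-i},y)$ by $\mathcal L'(f,y)$ costs $O(1/n)$ in total. With $f_\nu=\mathbb E_\nu f$, we get
$$\mathbb E_{\pi_0}\mathbb E_P\big[\mathcal L'(f,y)(f-f_\nu)\big]\le\frac1\beta\sum_i\mathrm{KL}(\nu_i\,\|\,\mathrm{Unif})+\frac C{\sqrt n}.$$
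By convexity, the left side is at least $\mathbb E_{\pi_0}\mathcal R(f)-\mathcal R(f_\nu)$, and $\mathcal R(f_\nu)\le\mathbb E_\nu\mathcal R(f)$. Subadditivity of entropy gives $\sum_i\mathrm{KL}(\nu_i\,\|\,\mathrm{Unif})\le\mathrm{KL}(\nu\,\|\,\mathrm{Unif})$. ∎

### A.7 Small Rounding Noise Implies Tracking

In the setting of Section 5,
$$W_{t+1}=(1-\rho)W_t-\eta\,g_t(W_t)+N_t,\tag{8}$$
where $N_t$ is the rounding error. Each rounded sign has mean at least $1-2\rho$ in absolute value. So each entry of $N_t$ has conditional variance at most $4\rho/n$.

**Proof of Theorem 5.1.** Apply Lemma A.1 to each layer with $\sigma^2=4\lambda\tau$ and $w=\log(2Ln^2)$. With probability at least $1-1/n$, all partial sums of the $N_t$ have operator norm at most $C\varepsilon_n$. We work on this event.

Since $\|g_t\|_{op}\le\kappa K^2$ and $\rho T\le\tau$, equation (8) and Grönwall's inequality give $\|W_t\|_{op}\le C$. Likewise, $\|\hat W_t\|_{op}\le C$.

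On this ball, the forward vectors and the output are $C$-Lipschitz functions of the weights in operator norm, uniformly in $\xi$. The backward vectors are too, because clipping gives
$$\|dh^l-d\hat h^l\|\le\kappa\|dx^l-d\hat x^l\|+CK\|h^l-\hat h^l\| .$$
Hence $g_t$ is $C$-Lipschitz in operator norm. With $\delta_t=\|W_t-\hat W_t\|_{op}$, summing (8) gives
$$\delta_t\le C\varepsilon_n+C\lambda\tau+C\eta\sum_{s<t}\delta_s .$$
Grönwall's inequality yields $\delta_t\le C\varepsilon_n$. The other two bounds follow from the Lipschitz property. ∎

**Proof of Corollary 5.2.** Here let $\hat W_t$ be ordinary, unclipped SGD started at $W_0$.

A *Tensor Program* is a fixed finite sequence of coordinatewise nonlinearities, coordinate averages, and multiplications by given $n\times n$ matrices or their transposes. As in [24], all passes of this run form a Tensor Program, once each $\hat W_t^l$ is expanded as $W_0^l$ plus finitely many rank-one updates.

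We use the Master Theorem of [9]. Suppose the initial vectors have iid standard Gaussian entries, and the nonlinearities are smooth with polynomially bounded derivatives of all orders. Suppose the matrices have independent centered entries with variance $1/n$ and $k$th absolute moments $O(n^{-k/2})$ for each $k$. Then every scalar in the program converges almost surely to a finite deterministic limit, the same as for Gaussian matrices.

Consequently, $\hat f_t(\xi)$ has the asserted limit. Also, the norms $\|\hat x^l\|_4$ and $\|d\hat x^l\|_4$ are bounded in probability at each of the finitely many relevant steps and inputs. So is $\|\hat W_s\|_{op}$ for $s\le t$.

Apply Lemma A.3 with $\bar W=\hat W_s$. Writing $\delta_s=\|W_s-\hat W_s\|_{op}$, and $\Lambda_s$ for the largest $\Lambda$ over the minibatch, (8) gives
$$\delta_{s+1}\le\delta_s+C\Lambda_s^C\big(\sqrt{\delta_s}+1/K\big)+\rho\Lambda_s+\|N_s\|_{op}.$$
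We have $K\to\infty$ and $\rho\log n\to0$, so $\|N_s\|_{op}\to0$ in probability by Lemma A.1. By induction from $\delta_0=0$, every $\delta_s\to0$ in probability. Lemma A.3(1) then gives $f_t(\xi)-\hat f_t(\xi)\to0$. ∎

**Proof of Proposition 5.3.** Let $D=(S'-S)/\sqrt n$ have $m$ nonzero entries. We may assume $\|D-a\otimes b\|_{op}\le\frac12$. Then
$$\tfrac12\le\langle a,Db\rangle\le2mn^{-3/2},$$
so $\|D\|_F^2=4m/n\ge\sqrt n$. Therefore
$$\|D-a\otimes b\|_{op}\ge\frac{\|D\|_F-1}{\sqrt n}\ge n^{-1/4}-n^{-1/2}.\qquad∎$$
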